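\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Characterizing the integer points in polyhedra\\ by partial operations of bounded arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimura, Makino, Yamada, and Yoshizumi characterized the integer solution sets of unit-two-variable-per-inequality (UTVPI) systems by two operations of arity at most three. They also characterized 2-decomposability, which total operations cannot capture, by partial operations of unbounded arity. We determine how far the first result extends when partial operations are allowed but their arity stays bounded. We consider classes of linear systems specified by a family of integer coefficient vectors that contains the difference constraints and is closed under identifying variables and substituting constants. Such a class is characterized by partial operations of bounded arity if and only if its family is finite and, up to a change of sign, of one of five explicit types. In particular, no further coefficient vector can be added to the UTVPI family. Three of the five types contain classes that no total operations characterize. The boundary is arithmetic: if difference constraints are extended by the inequalities $y\ge\sigma x+c$ for a single rational $\sigma>1$, then bounded arity suffices exactly when $\sigma$ or $1/(\sigma-1)$ is an integer.
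\end{abstract}

\section{Introduction}

We study when the form of a system of linear inequalities can be recognized from the operations under which its integer solutions are closed. The classical example is that of difference constraint (DC) systems, whose integer solution sets are the sets closed under the two rounded midpoint operations~\cite{Mur03}. Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24} obtained such a description for unit-two-variable-per-inequality (UTVPI) systems, which consist of inequalities $\pm x_i\pm x_j\le c$ and $\pm x_i\le c$. Their operations are the median and the directed discrete midpoint of~\cite{TT21}. Thus, in any dimension, a failure of UTVPI representability is certified by three points of the set and one point outside it.

There is an immediate obstacle to going further. Closedness under operations passes to projections, whereas many classes of linear systems are not preserved by projection. The same obstacle arises in~\cite{KMYY24} for 2-decomposability, and it is overcome there by weak closedness under \emph{partial} operations. The arities of those operations, however, grow with the dimension. These two results suggest the following question: which classes of linear systems are characterized by partial operations of \emph{bounded} arity?

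We answer this question for every class given by a family of integer coefficient vectors that contains the difference constraints and is closed under identifying variables and substituting constants (Theorem~\ref{thm:main}). For each finite family outside an explicit list, and each $r$, we construct a set that is not representable, although it contains the least representable superset of any $r$ of its points. Infinite families admit no characterization at all. It follows that the UTVPI theorem cannot be extended by even one coefficient vector, however many partial operations of bounded arity are used.

For the families on the list we prove that bounded arity does suffice. Many of them are not preserved by projection, so partial operations are necessary for them. Membership in the list depends on how the coefficients interact with rounding. For example, extend the DC systems by the inequalities $y\ge\sigma x+c$, with $\sigma$ taken from a given set of slopes. Bounded arity suffices for $\{3/2\}$ and for $\{2\}$, but not for $\{3/2,2\}$ or $\{5/2\}$. It suffices for $\{5/2,5\}$ and $\{5/2,8\}$, but not for $\{5/2,6\}$ or $\{5/2,7\}$.

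\subsection*{Related work}
The closest earlier results are the following.
\begin{itemize}
\item In~\cite{KMYY24}, an example shows that a median-closed set of integer points of a polyhedron need not be representable by a two-variable-per-inequality (TVPI) system. In~\cite{KMYY26}, the same authors use projections to show that no family of total operations, or even of total multioperations, characterizes TVPI representability. Projection arguments do not apply to partial operations, as Corollary~\ref{cor:total} illustrates.
\item Over finite domains, partial operations correspond to conjunctive definitions without quantifiers~\cite{Gei68,Rom81}. Lemma~\ref{lem:local} adapts the standard argument for this correspondence.
\item Lagerkvist and Wahlstr\"om~\cite{LW17} showed that the partial operations preserving a finite set of relations over a finite domain are not finitely generated if all total operations preserving it are essentially unary. Most of our lower bounds concern systems that are closed under the median or the minimum.
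\item The lattice structure of monotone two-variable integer systems, and the propagation of rounded bounds in them, are well known; see Hochbaum and Naor~\cite{HN94}. We use both in Lemma~\ref{lem:least}.
\end{itemize}

\subsection*{Outline}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:closure} restates the question in terms of a closure operator. Section~\ref{sec:main} states and proves the classification, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}

Vectors are compared componentwise, and $\wedge$ and $\vee$ denote the componentwise minimum and maximum. We write $\one$ for the all-one vector and $\one_E$ for the characteristic vector of a set $E$ of coordinates.

\begin{definition}[Weak closedness~\cite{KMYY24}]
A \emph{partial operation} of arity $r\ge1$ is a map $\phi:D\to\Z$ with $D\subseteq\Z^r$. It is \emph{total} if $D=\Z^r$. A set $S\subseteq\Z^n$ is \emph{weakly closed} under $\phi$ if $\phi(x^1,\dots,x^r)\in S$ whenever $x^1,\dots,x^r\in S$ and the componentwise application of $\phi$ is defined in all $n$ coordinates. A set $F$ of partial operations \emph{characterizes} a class if, in every dimension, the class consists of the sets that are weakly closed under all members of $F$.
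\end{definition}

For total operations, weak closedness is ordinary closedness. The set $F$ may be infinite.

\begin{definition}[Coefficient family]
A \emph{coefficient family} is a set $T$ of integer vectors of arbitrary positive lengths, each having nonzero entries with greatest common divisor one. We require that $(1,-1)\in T$, and that $T$ be closed under permuting entries, deleting an entry, and replacing two entries by their sum. After each such change we drop zero entries, divide by the greatest common divisor, and disregard the result if it is empty.
\end{definition}

Deleting an entry corresponds to substituting a constant for a variable, and summing two entries corresponds to identifying variables. Any finite set of vectors generates a finite family.

\begin{definition}[Representability]
A \emph{$T$-form} is a nonnegative multiple of $a_1x_{i_1}+\dots+a_kx_{i_k}$, where $(a_1,\dots,a_k)\in T$ and the indices are distinct. A subset of $\Z^n$ is \emph{$T$-representable} if it is the set of integer solutions of finitely many inequalities $f(x)\le c$, where $f$ is a $T$-form and $c\in\mathbb R$.
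\end{definition}

We omit $T$ when it is clear. Bounds on variables are always available. The family generated by $(1,-1)$, $(1,1)$, and $(-1,-1)$ is the \emph{UTVPI family}.

A vector of length at least two is \emph{packing} if all its entries are positive, and \emph{covering} if all are negative. For $p,q>0$, the vectors $(p,-q)$ and $(-q,p)$ are \emph{monotone} with \emph{slope} $\sigma=p/q$. They give the inequalities $y\ge\sigma x+c$. We denote the set of slopes of $T$ by $\Sigma$, so $1\in\Sigma$. The substitution $x\mapsto-x$ replaces $T$ by $-T$, exchanges packing and covering vectors, and inverts the slopes. It does not affect the existence of a characterization of a given arity.

\begin{definition}[Steps and chains]
A \emph{step} is a map $g:\Z\to\Z$ of the form $g(z)=\ce{\sigma z+c}$ with $\sigma\in\Sigma$ and $c\in\mathbb R$. A \emph{chain} is a composition of steps.
\end{definition}

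Integer translations are steps, and so is $z\mapsto\fl{\sigma z}$, because $\sigma$ is rational. We write $g^N$ for the $N$-fold composition of $g$. For a step $g$, the condition $y\ge g(x)$ is a single inequality. To impose $y\ge\psi(x)$ for a chain $\psi$, we introduce a new auxiliary variable between each two consecutive steps and write one inequality per step. For a given $x$, the \emph{least values} of these variables are obtained by applying the steps in turn.

A step $g$ of slope $\sigma$ satisfies
\begin{equation}\label{eq:step}
\fl{\sigma d}\le g(z+d)-g(z)\le\ce{\sigma d}\qquad(z,d\in\Z).
\end{equation}
Hence, if the steps of $\psi$ have slopes $\sigma_1,\dots,\sigma_h$ in the order of application, then the \emph{increments} $\psi(z+1)-\psi(z)$ are periodic, and the product of the denominators of the slopes is a period. Moreover,
\begin{equation}\label{eq:incr}
\fl{\sigma_h\fl{\cdots\fl{\sigma_2\fl{\sigma_1}}\cdots}}
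\le\psi(z+1)-\psi(z)\le
\ce{\sigma_h\ce{\cdots\ce{\sigma_2\ce{\sigma_1}}\cdots}}.
\end{equation}

\begin{definition}
The set $\Sigma$ \emph{straddles} an integer $m$ if there are $\sigma_1,\dots,\sigma_h\in\Sigma$, repetitions allowed, for which the leftmost term of~\eqref{eq:incr} is less than $m$ and the rightmost term is greater than $m$.
\end{definition}

We use two known results.

\begin{theorem}[{\cite[Theorem 4.9]{KMYY24}}]\label{thm:utvpi}
A subset of $\Z^n$ is representable by a UTVPI system if and only if it is closed under the ternary median and the binary operation that rounds $(x+y)/2$ toward $x$.
\end{theorem}

\begin{proposition}[{\cite[Theorem 3.2]{BM18}}]\label{prop:median}
The set of integer solutions of a system with at most two variables per inequality is closed under the median.
\end{proposition}

\section{Partial operations and closure properties}\label{sec:closure}

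We first exclude infinite families.

\begin{lemma}\label{lem:infinite}
If $T$ is infinite, then no set of partial operations characterizes $T$-representability.
\end{lemma}

\begin{proof}
Suppose that $T$ had finitely many vectors of length two. By deletion, the ratios between entries of its vectors would lie in a finite set. Their lengths would also be bounded, since from $s\ge2$ entries of the same sign we obtain a ratio of at least $s-1$ by summing all but one of least absolute value. Then $T$ would be finite.

Hence there are distinct $a^1,a^2,\ldots\in T\cap\Z^2$ whose directions converge to a unit vector $a$. Passing to a subsequence, we find a vector $v$ orthogonal to $a$ with $a^\nu\cdot v<0$ for all $\nu$. Let
\[
U=\{x\in\Z^2: a^\nu\cdot x\le0\text{ for all sufficiently large }\nu\}.
\]
Any finitely many points of $U$ satisfy all but finitely many of these inequalities. Thus $U$ is weakly closed under every partial operation under which all representable sets are weakly closed.

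On the other hand, $U$ contains every integer point with $a\cdot x<0$ and none with $a\cdot x>0$. So the normal of every nontrivial inequality valid for $U$ is a positive multiple of $a$. If $U$ were representable, the direction of $a$ would be rational and $U=\{x\in\Z^2:a\cdot x\le c\}$ for some $c$. We could then take $v$ integral, and $v\in U$, $-v\notin U$ would be a contradiction.
\end{proof}

For the rest of this section, let $T$ be finite. A point $x$ is a \emph{witness} for a form $f$ at a point $w$ if $f(x)\ge f(w)$. For $X\subseteq\Z^n$, put
\[
\cl(X)=\{w\in\Z^n:\text{every form has a witness at $w$ that belongs to $X$}\}.
\]
Up to scaling there are finitely many forms in $n$ variables, and they are integer-valued. Therefore $\cl(X)$ is the least representable set containing $X$.

\begin{definition}
A set $S$ is \emph{$r$-closed} if $\cl(X)\subseteq S$ for every $X\subseteq S$ with $|X|\le r$. The family $T$ is \emph{local} if, for some $r$, every $r$-closed set in every dimension is representable.
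\end{definition}

\begin{lemma}\label{lem:local}
Partial operations of arity at most $r$ characterize $T$-representability if and only if every $r$-closed set is representable. It suffices to check the latter condition for finite sets.
\end{lemma}

\begin{proof}
Let $F$ be such a characterization and let $S$ be $r$-closed. If a member of $F$ is defined on a tuple of points of $S$, then its value lies in the closure of these points, because that closure is representable. Thus $S$ is weakly closed under $F$, and so it is representable.

Conversely, let $F$ consist of all $r$-ary partial operations under which every representable set is weakly closed. It suffices to show that any set $S$ weakly closed under $F$ is $r$-closed. Take $x^1,\dots,x^r\in S$ and $w\in\cl(\{x^1,\dots,x^r\})$. Define $\phi(x^1_i,\dots,x^r_i)=w_i$ for $i=1,\dots,n$, and leave $\phi$ undefined elsewhere. The forms $x_i-x_j$ show that $\phi$ is well defined. Suppose that $\phi$ is defined on $y^1,\dots,y^r\in\Z^{n'}$. Then there is a map $\iota$ with $y^\nu_j=x^\nu_{\iota(j)}$ for all $\nu$ and $j$. For any form $f$, the function $f'(x)=f(x_{\iota(1)},\dots,x_{\iota(n')})$ is again a form, and so
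\[
f(\phi(y^1,\dots,y^r))=f'(w)\le\max_\nu f'(x^\nu)=\max_\nu f(y^\nu).
\]
Hence $\phi\in F$ and $w\in S$.

Finally, let $S$ be $r$-closed and $w\in\cl(S)\setminus S$. Intersecting $S$ with a box that contains a witness from $S$ for each form at $w$ gives a finite $r$-closed set that is not representable.
\end{proof}

The same argument shows that a finite family always has a characterization by partial operations of unbounded arity. Thus the bound on the arity is the only issue. All our lower bounds for finite families use the next lemma.

\begin{lemma}\label{lem:criterion}
Let $Q$ be representable. Call some of its variables the \emph{core}, and let $S$ be the set of points of $Q$ whose core is not the zero vector. Assume the following.
\begin{itemize}
\item[(a)] There are forms $f_1,\dots,f_M$ in the core variables such that, at each point of $S$, fewer than $M/r$ of them are nonnegative.
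\item[(b)] Some $w\in Q\setminus S$ belongs to $\cl(S)$.
\end{itemize}
Then $S$ is $r$-closed but not representable.
\end{lemma}

\begin{proof}
Let $X\subseteq S$ with $|X|\le r$. By (a), some $f_i$ is negative on $X$, and hence on $\cl(X)$. Since $\cl(X)\subseteq Q$, we obtain $\cl(X)\subseteq S$. By (b), $S\ne\cl(S)$.
\end{proof}

\section{Polyhedral representation and partial operations}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $T$ be a coefficient family. Then $T$-representability is characterized by a set of partial operations of bounded arity if and only if $T$ is finite and $T$ or $-T$ is of one of the following types. The conditions concern the vectors of length at least two.
\begin{itemize}
\item[(I)] The family is the UTVPI family.
\item[(II)] Every vector is monotone of slope one or packing.
\item[(III)] Every vector is monotone of integer slope or packing of length two.
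\item[(IV)] Every vector is monotone of slope at least one, the largest slope is an integer $m$, and $\Sigma$ does not straddle $m$.
\item[(V)] Every vector is monotone, and $\Sigma=\{1,(q+1)/q\}$ for an integer $q\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:infinite} and~\ref{lem:local}, such a characterization exists if and only if $T$ is finite and local. The only-if part is Proposition~\ref{prop:necessary} below. The if part follows from Theorem~\ref{thm:utvpi} for type (I), and from Proposition~\ref{prop:sufficient} for the other types.
\end{proof}

\begin{remark}\label{rem:two}
A family of type (IV) has no slope $\rho$ with $1<\rho<2$. Indeed, repeating $\rho$ keeps the left side of~\eqref{eq:incr} at one, while the right side tends to infinity. When all slopes other than one are at least two, each of them at least doubles the left side. The condition in (IV) is therefore a finite check.
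\end{remark}

\begin{example}
Consider the family of monotone vectors with $\Sigma=\{1,5/2,m\}$, where $m\ge3$ is an integer. Repeated multiplication by $5/2$ gives $2,5,12,30,\dots$ when rounded down, and $3,8,20,50,\dots$ when rounded up. Thus, for $m\le50$, bounded arity fails exactly when $m\in[6,7]\cup[13,19]\cup[31,49]$.
\end{example}

Only type (I) contains both $(1,1)$ and $(-1,-1)$. This gives the following limit on Theorem~\ref{thm:utvpi}.

\begin{corollary}
If a coefficient family $T$ properly contains the UTVPI family, then no set of partial operations of bounded arity characterizes $T$-representability.
\end{corollary}

In other directions, partial operations do reach new classes.

\begin{corollary}\label{cor:total}
Let $T$ be a finite family of type (III), (IV), or (V) with a slope greater than one. Then $T$-representability is characterized by partial operations of bounded arity, but by no set of total operations.
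\end{corollary}

\begin{proof}
Let $\sigma$ be the largest slope. Project the integer solutions of $y\ge\sigma x$, $z\ge\sigma y$ onto $(x,z)$. The projection lies between the integer points of two parallel half-planes of slope $\sigma^2\notin\Sigma$, so it is not representable. Closedness under a total operation, however, passes to projections.
\end{proof}

\begin{remark}
If all vectors of $T$ have length at most two, the negative part of Theorem~\ref{thm:main} persists when 2-decomposability is added as a condition. Here a set is \emph{2-decomposable} if it contains every point all of whose projections onto two coordinates lie in the corresponding projections of the set. Indeed, the set in Lemma~\ref{lem:infinite} is planar. For finite $T$, a $3$-closed set is median-closed by Proposition~\ref{prop:median}, and hence 2-decomposable~\cite{JCC98}.
\end{remark}

\subsection{Remaining proofs: the lower bounds}

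Throughout this subsection, $T$ is finite and local. We fix $r\ge3$ such that every $r$-closed set is representable. Each lemma is proved by assuming the contrary and constructing a system whose solution set $Q$ satisfies (a) and (b) of Lemma~\ref{lem:criterion}. The set $S$ is as in that lemma, and $M=r+1$ unless stated otherwise.

\begin{lemma}\label{lem:signs}
Every vector in $T$ of length at least three is packing or covering. If $T$ has both a packing and a covering vector, then it has no vector of length at least three.
\end{lemma}

\begin{proof}
If either statement fails, then, possibly after replacing $T$ by $-T$, we can express the implication
\[
x=y=0\ \Longrightarrow\ z=0
\]
for variables in $\{-1,0\}$. In the first case, deletion gives a vector $(a,b,-c)$ with $a,b,c>0$, and we use $ax+by-cz\le c-1$. In the second case, we have a packing vector $(a,b,c)$ and a covering vector $(-d,-e)$. To each variable $z$ we attach a variable $\bar z\in\{-1,0\}$ with $az+b\bar z\le-1$ and $dz+e\bar z\ge1-d-e$. These force $\bar z=-1-z$, and we use $ax+by+c\bar z\le-1$.

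Let $k$ be the largest length of a vector in $T$, and let $\mathbb F$ be a field of prime order greater than $r$. The core consists of variables $x_P\in\{-1,0\}$ for $P\in\mathbb F^k$. Impose the implication on every ordered triple of distinct collinear points. The solutions correspond, through $\{P:x_P=0\}$, to the affine subspaces of $\mathbb F^k$ and the empty set. Only the solution $w$ corresponding to the whole space has zero core.

A proper subspace has at most $|\mathbb F|^{k-1}$ points, so the $M=|\mathbb F|^k$ forms $x_P$ satisfy (a). Any form involves variables attached to at most $k$ points. These points lie in a proper subspace, and the corresponding solution agrees with $w$ on those variables. This proves (b).
\end{proof}

In particular, a form with two positive coefficients comes from a packing vector. We use this repeatedly below.

\begin{lemma}\label{lem:packing}
Suppose that $T$ has a packing vector.
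\begin{itemize}
\item[(i)] Every slope is at least one.
\item[(ii)] If $\Sigma=\{1\}$ and $T$ has a covering vector, then $(1,1)$ is its only packing vector.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a packing vector $(a,b)$ with $b/a$ maximum, and put $t=\ce{b/a}$. The core is $x_1,\dots,x_M,y$, subject to
\begin{gather*}
-1\le x_i\le t,\qquad -1\le y\le0,\qquad ax_i+by\le a-1,\\
ax_i+bx_j\le(a+b)t-1\quad(i\ne j).
\end{gather*}
If (i) fails, take a slope $\sigma<1$ and add $x_j\ge\fl{\sigma x_i}$ for all $i\ne j$. If (ii) fails, then all vectors have length at most two by Lemma~\ref{lem:signs}, so $a<b$ and $t\ge2$. In this case take a covering vector $(-c,-d)$ with $c\ge d$, and add an auxiliary variable $z$ with
\[
ax_i+bz\le b-1,\qquad cx_i+dz\ge1-c\qquad(1\le i\le M).
\]
In both constructions, if one $x_i$ is nonnegative, then all of them are.

Put $f_i=ax_i+by$ and suppose that $f_i\ge0$. If $y=0$, then $x_i\ge0$ and every $x_j\le0$, so the core is zero. Otherwise $y=-1$ and $x_i=t$, which holds for at most one $i$. This proves (a).

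For (b), let $w=0$. The following points belong to $S$, where $z$ is ignored in case (i):
\begin{align*}
&x_j=0\text{ for all }j, && y=-1, && z=0;\\
&x_j=-1\text{ for all }j, && y=0, && z=1;\\
&x_i=t\text{ and }x_j=t-1\text{ for }j\ne i, && y=-1, && z=-1\qquad(1\le i\le M).
\end{align*}
A form witnessed by neither of the first two points has a positive coefficient $b'$ on $y$. It also has a positive coefficient $a'$ on some $x_i$ or a negative coefficient on $z$. In the former case the form is packing, and $b'/a'\le t$ by deletion and the choice of $(a,b)$. In the latter case it is a multiple of $y-z$. In both cases a point of the third kind is a witness.
\end{proof}

\begin{lemma}\label{lem:twosided}
If $T$ has neither packing nor covering vectors, then its slopes are all at least one or all at most one.
\end{lemma}

\begin{proof}
Suppose that the least slope is $\sigma=p/q<1$ and that $\tau>1$ is also a slope. For each integer $s\in[1,qM]$ there is a chain $\chi_s$ with
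\[
\chi_s(x)\le0\quad(x<s),\qquad \chi_s(x)=\fl{\sigma s}+1\quad(s\le x\le qM).
\]
To obtain it, subtract $s$ and apply $z\mapsto\fl{\sigma z}$ repeatedly. This sends $[0,qM]$ to zero and keeps negative numbers negative. Next apply $z\mapsto\fl{\tau z}$ sufficiently often; it fixes zero and strictly decreases negative numbers. Finally, add $\fl{\sigma s}+1$.

The core is $x,y_1,\dots,y_M$, subject to
\[
x\le qM,\qquad y_i\ge0,\qquad y_i\ge\sigma y_j\ \ (i\ne j),\qquad
y_i\ge\chi_s(x)\ \ (1\le s\le qM,\ s\ne qi).
\]
Put $f_i=\sigma x-y_i$. If $f_i\ge0$, then $x\in\{0,qi\}$. If $x=0$, then $y_i=0$ and the core is zero. This proves (a).

Let $w$ have zero core and the least auxiliary values. Lowering $x$ by one gives a point of $S$, and so does raising all $y_i$ by one. A form witnessed by neither point is a multiple of $\rho x-y_i$ with $\rho\in\Sigma$. Consider
\[
x=qi,\qquad y_i=pi,\qquad y_j=pi+1\quad(j\ne i),
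\]
with the least auxiliary values. This point belongs to $S$, since $pi\ge\sigma(pi+1)$ and $\fl{\sigma s}+1\le pi$ for $s<qi$. It is a witness because $\rho\ge\sigma$. This proves (b).
\end{proof}

The next two lemmas treat packing vectors in the presence of a slope greater than one.

\begin{lemma}\label{lem:long}
If $T$ has a slope $\sigma>1$, then every packing vector has length two.
\end{lemma}

\begin{proof}
Let $(a_1,\dots,a_k)$ be a longest packing vector, and suppose that $k\ge3$. Let $K$ be the largest absolute value of an entry of a vector in $T$. Put
\[
g(v)=\ce{\sigma v},\qquad h(v)=\fl{\sigma v},\qquad N=kK^3,\qquad N'=Kg^N(K),\qquad M=rk.
\]
The core is $x,y,u_1,\dots,u_M$. With a further variable $z$, impose
\begin{gather*}
x\le0,\qquad y\le K,\qquad z\ge g^N(y),\qquad 0\ge u_i\ge h^{N'}(x),\\
a_1z+a_2u_{i_2}+\dots+a_ku_{i_k}\le0\quad\text{for all distinct }i_2,\dots,i_k.
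\end{gather*}
Each $u_i$ has its own auxiliary variables, which together with $u_i$ form the $i$th \emph{block}.

Put $f_i=a_1x+a_2y+a_3u_i$ and suppose that $f_i\ge0$. If $y\le0$, then $x=y=0$, and the core is zero. Otherwise $z\ge g^N(1)>N$ and $u_i\ge-K^2$. By the packing inequalities, this holds for at most $k-2$ indices $i$. This proves (a).

Let $w=0$. Lowering only $x$, or only $y$, by one gives a point of $S$. A form witnessed by neither has positive coefficients on both $x$ and $y$. It is therefore packing and meets at most $k-2$ blocks. Set $x=-1$ and $y=K$, set these blocks to zero, and give all remaining variables their least values. Then $z=g^N(K)$, and $u_i\le-N'$ in each remaining block, so all the inequalities hold. The terms of the form in $x$ and $y$ have a nonnegative sum, and its other terms are nonnegative. This proves (b).
\end{proof}

\begin{lemma}\label{lem:integer}
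If $T$ has a packing vector, then every slope is an integer.
\end{lemma}

\begin{proof}
Suppose that $\sigma=p/q$ is a slope in lowest terms with $q\ge2$. By Lemmas~\ref{lem:packing} and~\ref{lem:long}, $\sigma>1$ and all packing vectors have length two. Choose a packing vector $(a,b)$ with $a/b$ maximum. Put $g(z)=\ce{\sigma z}$ and $C=1/(\sigma-1)$. By induction,
\begin{equation}\label{eq:iterate}
\sigma^iz\le g^i(z)\le\sigma^i(z+C)-C,
\end{equation}
and the first inequality is an equality exactly when $q^i$ divides $z$. Choose $N\ge1$ with $(\sigma-1)abq^N\ge(a+b)C$.

The core consists of $y$ and the variables $x_i$ with $N<i\le N+M$. Impose
\begin{gather*}
x_i\le0,\qquad x_j\ge\sigma x_i\quad(i\ne j),\\
a\,g^i(x_i)+b\,g^i(y)\le0,\qquad ax_i+b\,g(y)\le(\sigma-1)abq^i.
\end{gather*}
In the second line, each value of a chain is represented by an auxiliary variable that is required to be at least that value.

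Put $f_i=ax_i+by$ and suppose that $f_i\ge0$. By~\eqref{eq:iterate}, we have $f_i=0$, and $q^i$ divides both $x_i$ and $y$. Since $a$ and $b$ are coprime, $(x_i,y)=s(-b,a)$ for a nonnegative multiple $s$ of $q^i$. The last constraint gives $s\le q^i$. If $s=0$, then the core is zero. Otherwise $y=aq^i$, which determines $i$. This proves (a).

Let $w=0$. Lowering only $y$, or only the variables $x_i$, by one gives a point of $S$. A form witnessed by neither is $a'x_i+b'y$ with $a',b'>0$ and $a'/b'\le a/b$. Put $s=q^i$ and consider the integer point
\[
y=as,\qquad x_i=-bs,\qquad x_j=-\sigma bs\quad(j\ne i),
\]
with the least auxiliary values. The constraints of the first line hold, and those of the second line hold with equality for the index $i$. For $j\ne i$ we have $ax_j+b\,g(y)=0$, and~\eqref{eq:iterate} gives
\[
a\,g^j(x_j)+b\,g^j(y)\le\sigma^j\bigl(-(\sigma-1)abs+(a+b)C\bigr)\le0.
\]
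Thus the point belongs to $S$. It is a witness since $s(ab'-a'b)\ge0$. This proves (b).
\end{proof}

The last construction accounts for the arithmetic conditions in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:arithmetic}
If $T$ has neither packing nor covering vectors and all its slopes are at least one, then $T$ is of type (IV) or (V).
\end{lemma}

\begin{proof}
Suppose not, and let $\sigma=p/q$ be the largest slope, in lowest terms. Then $\sigma>1$. We first find a chain $\psi$ and an integer $t\ge1$ with
\begin{equation}\label{eq:bad}
\psi(0)\le0,\qquad \psi(-q)>-p,\qquad \psi(-t)\le-\sigma t.
\end{equation}

\emph{Case 1: $q=1$.} Then $\Sigma$ straddles $p$. Compose the steps $z\mapsto\ce{\sigma_iz}$ along a sequence showing this. The increments of the resulting chain at $z=-1$ and $z=0$ attain the two bounds in~\eqref{eq:incr}. By periodicity, some increment greater than $p$ is followed by zero or more increments equal to $p$, and then by one less than $p$. Translate the argument and the value so that this last increment is $\psi(0)-\psi(-1)$ and $\psi(-1)=1-p$. Then~\eqref{eq:bad} holds, where the large increment is the one at $z=-t$.

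\emph{Case 2: $q\ge2$ and $p\ge q+2$.} Take $\psi(z)=z+1-\ce{\sigma}$ and $t=1$. Here $\psi(-q)=-q-\ce{(p-q)/q}>-p$.

\emph{Case 3: $q\ge2$ and $p=q+1$.} There is a slope $\rho$ with $1<\rho<\sigma$. The step $z\mapsto\ce{\rho z}$ fixes $0$ and $-q$. For $t\ge1/(\rho-1)$, its iterates at $-t$ tend to $-\infty$. Let $\psi$ be a sufficiently high iterate.

By translating the intermediate values, we may assume that every step $g$ of $\psi$ satisfies $g(0)\le0$. Put $\alpha(z)=\fl{\sigma z}$ and $\beta(z)=1+\fl{\sigma(z-1)}$, and choose $N$ with $\sigma^N\ge\sigma\max\{q,t\}$. The core is $x_1,\dots,x_M,y_1,\dots,y_M$. For all $i$ and all $j\ne i$, impose $x_i\le0$ and
\begin{gather}
x_j\ge\alpha^N(x_i),\qquad y_j\ge\beta^N(y_i),\label{eq:ties}\\
y_i\ge\sigma x_i,\qquad y_i\ge x_i-(p-q),\qquad y_j\ge\psi(x_i).\label{eq:links}
\end{gather}

Put $f_i=\sigma x_i-y_i$. If $f_i\ge0$, then $y_i=\sigma x_i$ and $-q\le x_i\le0$, so $(x_i,y_i)$ is $(0,0)$ or $(-q,-p)$. In the first case every $x_j$ is zero, so every $y_j\ge0$. Moreover, $y_j\ge1$ would force $y_i\ge\beta^N(1)=1$. Thus the core is zero. The second case holds for at most one $i$, since $\psi(-q)>-p$. This proves (a).

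For (b), let $w=0$. Let $V$ consist of the $x_i$ and the auxiliary variables of the chains $\alpha^N$. Define $W$ in the same way from the $y_i$ and the chains $\beta^N$. Both $-\one_V$ and $\one_W$ belong to $S$. It remains to witness $\rho v-v'$ for $\rho\in\Sigma$, $v\in V$, and $v'\in W$. Since $\rho\le\sigma$, it suffices to find $s\ge1$ and a point of $S$ with $v\ge-s$ and $v'\le-\sigma s$.

Regard each step in~\eqref{eq:ties} and~\eqref{eq:links} as an arc between two variables. For $z\le-1$, each of these steps satisfies $g(z)\le z$, and $\alpha(z),\beta(z)\le\sigma z$. Start with the value $-s$ at $v$ and propagate it along all walks, including the empty one. Assign to each variable the maximum of $-\ce{\sigma^N}$ and the values that reach it. The result is a solution with negative coordinates, so it belongs to $S$. Choose $s$ as follows.
\begin{itemize}
\item If $v$ or $v'$ is auxiliary, take $s=1$. Every walk from $v$ to $v'$ uses a step $\alpha$ or $\beta$, and so delivers at most $-\sigma$.
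\item If $v=x_i$ and $v'=y_j$, take $s=q$ when $i=j$ and $s=t$ otherwise. The constraints in~\eqref{eq:links} from $x_i$ to $y_j$ deliver at most $-\sigma s$. Every other walk traverses a whole chain in~\eqref{eq:ties}, and so delivers at most $-\sigma^N\le-\sigma s$.
\end{itemize}
This proves (b).
\end{proof}

\begin{proposition}\label{prop:necessary}
If $T$ is finite and local, then $T$ or $-T$ is of one of the types (I)--(V).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:signs}, every vector of length at least two is packing, covering, or monotone. If there are both packing and covering vectors, apply Lemma~\ref{lem:packing} to $T$ and $-T$. Part (i) gives $\Sigma=\{1\}$, and part (ii) then gives type (I).

Otherwise, by Lemmas~\ref{lem:packing}(i) and~\ref{lem:twosided}, we may assume after a change of sign that there is no covering vector and all slopes are at least one. If $\Sigma=\{1\}$, then $T$ is of type (II). If $\Sigma\ne\{1\}$ and there is a packing vector, then Lemmas~\ref{lem:long} and~\ref{lem:integer} give type (III). In the remaining case, Lemma~\ref{lem:arithmetic} applies.
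\end{proof}

\subsection{Remaining proofs: the upper bounds}

In this subsection, $T$ is finite and of one of the types (II)--(V). All slopes are at least one, so all chains are strictly increasing. Every form with a negative coefficient is a multiple of $-x_j$ or of $\sigma x_l-x_j$ with $\sigma\in\Sigma$. Given a set $Q$, call a chain $\psi$ \emph{valid} for $(l,j)$ if $x_j\ge\psi(x_l)$ for all $x\in Q$.

\begin{lemma}\label{lem:least}
Let $Q$ be a nonempty finite representable set.
\begin{itemize}
\item[(i)] If $x,y,z\in Q$, then $x\wedge y$, $(x\vee y)\wedge z$, and $(x-\one)\vee(x\wedge y)$ belong to $Q$. In particular, $Q$ has a least point $o$.
\item[(ii)] Let $I$ be a set of coordinates and $t\in\Z$. If some point of $Q$ satisfies $x_l\ge t$ for all $l\in I$, then the least such point $z$ is given by
\[
z_j=\max\bigl(\{o_j\}\cup\{\psi(t):\psi\text{ is valid for }(l,j)\text{ for some }l\in I\}\bigr).
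\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) An inequality $x_j\ge\sigma x_l+c$ with $\sigma\ge1$ is preserved by $\wedge$, by $\vee$, and by subtracting $\one$. Each of the three points is at least the minimum of the arguments and at most one of the arguments. So lower bounds and inequalities with nonnegative coefficients are preserved as well.

(ii) The vector $z$ defined by the formula lies between $o$ and every point in question. Hence it satisfies the lower bounds and the inequalities with nonnegative coefficients. The identity chain gives $z_l\ge t$ for $l\in I$. Let $x_{j'}\ge g(x_j)$ be one of the other defining inequalities. Then $o_{j'}\ge g(o_j)$, and $g\circ\psi$ is valid for $(l,j')$ whenever $\psi$ is valid for $(l,j)$. Thus $z_{j'}\ge g(z_j)$.
\end{proof}

The next lemma lets us replace a distant witness by a nearby one.

\begin{lemma}\label{lem:near}
There is an integer $B$, depending only on $\Sigma$, with the following property. For each $\sigma\in\Sigma$ and each integer $t$ with $|t|>B$, there is an integer $t'$ of the same sign, with $0<|t'|\le B$, such that every chain $\psi$ with $\psi(0)\le1$ and $\psi(t)\le\sigma t$ satisfies $\psi(t')\le\sigma t'$.
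\end{lemma}

\begin{proof}
Let $\Lambda$ denote the product of the slopes of the steps of a chain $\psi$. Steps of slope one are translations. By~\eqref{eq:step}, any other step introduces an error of less than one in a difference, and this error is multiplied by the later slopes. Summing a geometric series gives a constant $C$, depending only on $\Sigma$, with
\[
|\psi(z)-\psi(z')-\Lambda(z-z')|\le C\Lambda\qquad(z,z'\in\Z).
\]
A bounded interval contains only finitely many products of slopes. So there is $\varepsilon>0$ such that $|\Lambda-\sigma|\ge\varepsilon\Lambda$ whenever $\sigma\in\Sigma$ and $\Lambda\ne\sigma$. Put $\theta(z)=\psi(z)-\sigma z$. If $\Lambda=\sigma$, then $\psi$ has boundedly many steps of slope greater than one. All functions $\theta$ arising in this way therefore have a common period $N$. Choose it with $\varepsilon N\ge C+1$, and put $B=3N$.

Take $t'\equiv t\pmod N$ of the same sign as $t$, with $N\le|t'|<2N$. If $\Lambda=\sigma$, then $\theta(t')=\theta(t)\le0$. Otherwise, since $t'$ lies between $0$ and $t$ at distance at least $N$ from both, some $z\in\{0,t\}$ satisfies $(\Lambda-\sigma)(t'-z)\le-\varepsilon\Lambda N$. Then
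\[
\theta(t')\le\theta(z)-\varepsilon\Lambda N+C\Lambda\le1-\Lambda\le0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sufficient}
Every finite family of type (II), (III), (IV), or (V) is local.
\end{proposition}

\begin{proof}
Let $S$ be a finite $r$-closed set with $r\ge3$, and suppose that $Q=\cl(S)$ differs from $S$. We find a point of $Q\setminus S$ in the closure of a subset of $S$ whose size is bounded in terms of $T$ alone. For large $r$ this is a contradiction, and Lemma~\ref{lem:local} then gives the result.

The set $S$ is closed under the operations in Lemma~\ref{lem:least}(i), and it has the same least point $o$ as $Q$. Let $Q^\circ$ consist of the points $x\in Q$ such that, for each $i$, either $x_i=o_i$ or $x_i<\max_{y\in Q}y_i$. A point of $Q$ below a point of $Q^\circ$ is in $Q^\circ$. We may therefore choose a minimal point $w$ of $Q\setminus S$ so that
\begin{equation}\label{eq:choice}
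w\in Q^\circ\quad\text{or}\quad Q^\circ\subseteq S.
\end{equation}
Translate so that $w=0$.

Consider the maximal points of $\{x\in Q:x\le0,\ x\ne0\}$, a set which contains $o$. They belong to $S$. If $x$ is one of them, then $(-\one)\vee x\in Q$, so $x$ has entries in $\{-1,0\}$. The componentwise maximum of two distinct ones belongs to $Q$, so it is zero. Hence these points are $-\one_{E_1},\dots,-\one_{E_d}$ for pairwise disjoint nonempty sets $E_i$. Call $E_i$ \emph{rigid} if every point of $Q$ is constant on $E_i$. We use three facts.
\begin{itemize}
\item[(F1)] If $x\in Q$ has a nonnegative coordinate in every $E_i$, then $x\ge0$.
\item[(F2)] If $x\in Q$ has a nonnegative coordinate in $E_i$, then $x$ is constant on $E_i$.
\item[(F3)] In type (II), every $E_i$ is rigid. If $E_i$ is not rigid, then all $x\in Q$ and $l\in E_i$ satisfy $x_l\le0$ in types (III) and (IV), and $x_l<q$ in type (V).
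\end{itemize}
For (F1), the point $x\wedge0\in Q$ is below none of the $-\one_{E_i}$, so it is zero. For the other two facts, let $l,l'\in E_i$, and let $z$ be the least point of $Q$ with $z_l\ge0$. Then $z\le0$, and $z\vee(-\one_{E_i})=0$ by maximality. Thus $z_{l'}=0>o_{l'}$, and Lemma~\ref{lem:least}(ii) gives a chain $\psi$ valid for $(l,l')$ with $\psi(0)=0$. Since $\psi(t)\ge t$ for $t\ge0$, (F2) follows. If $E_i$ is not rigid, then one of these chains is not the identity, so it has a step of slope $\rho>1$. By~\eqref{eq:step}, a common value $t\ge0$ on $E_i$ satisfies $t\ge\psi(t)\ge\fl{\rho t}$. Together with Remark~\ref{rem:two}, this gives (F3).

\medskip\noindent\textbf{Case 1: $d\ge2$.}
We show that $0$ is in the closure of boundedly many points of $S$. The point $-\one_{E_i}$ witnesses every form with no positive coefficient in $E_i$. Let $k$ be the largest number of positive entries of a vector in $T$. If $d>k$, then $k+1$ of these points witness all forms. Otherwise we take all $d$ of them, and it remains to witness the packing forms that meet every $E_i$. In this situation $T$ is of type (II) or (III).

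\medskip\noindent\textbf{Case 1.1: type (II).}
Let $I$ contain one coordinate from each $E_i$. By (F1), $0$ is the least point of $Q$ that is nonnegative on $I$. All chains are translations. So Lemma~\ref{lem:least}(ii) shows that, for each $j$, either $x_j\ge0$ holds on $Q$, or $x_j\ge x_l$ holds on $Q$ for some $l\in I$. Substituting $0$ or $x_l$ for each $x_j$, we bound every packing form from below on $Q$ by a form in the variables of $I$. Since $|I|\le k$, there are boundedly many such forms up to scaling. One witness in $S$ for each of them suffices.

\medskip\noindent\textbf{Case 1.2: type (III).}
Here $d=2$, and the remaining forms are $ax_l+bx_j$ with $l\in E_1$, $j\in E_2$, and $(a,b)\in T$ packing. If both sets are rigid, then one witness for each $(a,b)$ suffices. So assume that $E_1$ is not rigid. By (F3), the coordinates in $E_1$ are at most zero on $Q$. Hence $w\notin Q^\circ$, and~\eqref{eq:choice} gives $Q^\circ\subseteq S$.

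We claim that $ax_l+bx_j$ has a witness $x\in S$ with $0\le x_j\le a$. Take any witness $y\in S$. Then $y_j\ge0$, and we may assume that $y_j>a$. Write the inequalities defining $Q$ with coefficient vectors in $T$ and integer right-hand sides. Since the slopes are integers, rounding a real solution down gives a solution. As $0,y\in Q$, the point $y'=\fl{(a/y_j)y}$ belongs to $Q$. It satisfies $y'_j=a$ and $y'_l\ge-b$. The points $(y-\one)\vee o$ and $(-\one)\vee o$ belong to $Q^\circ$, and therefore
\[
x=\bigl(((y-\one)\vee o)\vee((-\one)\vee o)\bigr)\wedge y'\in Q^\circ\subseteq S.
\]
We have $x_j=a$ and $x_l\ge-b$, which proves the claim.

By (F2), each of these witnesses has a constant value $t$ on $E_2$, and $t$ ranges over a set depending only on $T$. Suppose that $x$ and $x'$ have the same value $t$. The median of $x$, $x'$, and $-\one_{E_2}$ belongs to $S$ by Proposition~\ref{prop:median}. It equals $t$ on $E_2$ and $x\vee x'$ on $E_1$, so it witnesses every remaining form witnessed by $x$ or $x'$. Repeating this, we need only one point for each $t$.

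\medskip\noindent\textbf{Case 2: $d=1$.}
Write $E=E_1$. For $t\in\Z$, let $s^t$ be the least point of $S$ whose coordinates in $E$ are all at least $t$, whenever there is such a point. For $t<0$, it is also the least such point of $Q$, since the latter lies below $-\one_E$ and hence in $S$.

A witness for the form $x_l$, with $l\in E$, shows by (F1) that $s=s^0$ exists and $s\ge0$. Also $s\ne0$, since $0\notin S$. The point $s$ vanishes on $E$, as otherwise $(s-\one)\vee o$ would be a smaller candidate. Let $J$ be the support of $s$, and put
\[
u=(s-\one)\vee(-\one_E)\in S,\qquad v=(s-\one)\vee0\in Q.
\]
Then $u=v-\one_E$ and $s=v+\one_J$. In particular, $v\notin S$ by the minimality of $s$. Take $B$ as in Lemma~\ref{lem:near}, with $B\ge q$ in type (V). We show that
\begin{equation}\label{eq:goal}
v\in\cl\bigl(\{u\}\cup\{s^t:|t|\le B\}\bigr).
\end{equation}

Translate once more so that $v=0$. This leaves the coordinates in $E$ unchanged, and now $s=\one_J$. A form witnessed at $v$ by neither $u$ nor $s$ is a multiple of $\sigma x_l-x_j$ with $\sigma\in\Sigma$, $l\in E$, and $j\in J$. Since $v\in Q$, every such form has a witness in $S$. Fix $\sigma$ and $j$. It suffices to find $t$ with
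\begin{equation}\label{eq:want}
|t|\le B\quad\text{and}\quad s^t_j\le\sigma t.
\end{equation}

\medskip\noindent\textbf{Case 2.1: $E$ is rigid.}
Take $l\in E$ and $x\in S$ with $x_j\le\sigma x_l$, and put $t=x_l$. If $|t|\le B$, then $s^t\le x$ gives~\eqref{eq:want}. Otherwise take $t'$ from Lemma~\ref{lem:near}, and consider $R=\cl(\{x,s\})\subseteq S$. Every chain valid for $(l,j)$ on $R$ satisfies $\psi(0)\le1$ and $\psi(t)\le\sigma t$, and hence $\psi(t')\le\sigma t'$. The $j$th coordinate of the least point of $R$ is $\min\{x_j,1\}\le\sigma t'$. By Lemma~\ref{lem:least}(ii), the least point $z\in R$ with $z_l\ge t'$ satisfies $z_j\le\sigma t'$. Since $E$ is rigid, $s^{t'}\le z$, and~\eqref{eq:want} holds for $t'$.

\medskip\noindent\textbf{Case 2.2: $E$ is not rigid, and $T$ is of type (III) or (IV).}
Let $m$ be the largest slope. By~\eqref{eq:incr}, the increments of any one chain are all at least $m$ or all at most $m$. For each $l\in E$, take a witness $x\in S$ for $mx_l-x_j$. By (F3), $x_l\le0$. Equality would give $x\ge s$ and $x_j\ge1$, which is impossible. Thus $x_l=-t_l$ for some $t_l\ge1$, and $o_j\le x_j\le-mt_l\le-m$.

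Every chain valid for $(l,j)$ on $Q$ satisfies $\psi(0)\le0$ and $\psi(-t_l)\le-mt_l$. If its increments are at least $m$, the first inequality gives $\psi(-1)\le-m$. If they are at most $m$, the second one does. By Lemma~\ref{lem:least}(ii), $s^{-1}_j\le-m\le-\sigma$.

\medskip\noindent\textbf{Case 2.3: $E$ is not rigid, and $T$ is of type (V).}
Suppose that, for some $l\in E$, the form $\sigma x_l-x_j$ has a witness $x\in S$ with $x_l\ge0$. Then (F2) and (F3) give~\eqref{eq:want} with $t=x_l$. Otherwise, for every $l\in E$ there is $t_l\ge1$ such that $o_j\le-\sigma t_l$ and every chain valid for $(l,j)$ on $Q$ satisfies
\[
\psi(0)\le0,\qquad\psi(-t_l)\le-\sigma t_l.
\]
If $\sigma=1$, then $\psi(-1)\le-1$ for all these chains, so $s^{-1}_j\le-1$.

Let $\sigma=(q+1)/q$. Then $t_l\le-o_j-1$ and $\psi(-t_l)\le-t_l-1$. Put $t=\min\{q,-o_j-1\}\ge1$. We claim that each of these chains satisfies $\psi(-t)\le-t-1$. This is clear if $t_l\le t$ or if $\psi$ is a translation. In the remaining case, $t=q$ and $\psi$ has a step of slope $\sigma$, so $\psi(0)-\psi(-q)\ge q+1$ by~\eqref{eq:step}. This proves the claim. Since also $o_j\le-t-1$, Lemma~\ref{lem:least}(ii) gives $s^{-t}_j\le-t-1\le-\sigma t$.

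This establishes~\eqref{eq:goal} in all cases and completes the proof.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have classified the coefficient families whose integer solution sets are characterized by partial operations of bounded arity. The UTVPI family is maximal among them. Other families on the list are not preserved by projection and cannot be characterized by total operations.

Our lower bounds exclude, in particular, every finite set of partial operations. Our upper bounds for types (II)--(V) use infinitely many operations of a fixed arity, and we have not determined whether finitely many always suffice. It would also be interesting to find the least possible arity for a given family, for instance in type (V) as a function of $q$.

\end{document}
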